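# Online Adaptive Principal Component Analysis and the Residual Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online principal component analysis (PCA) of rank $k$ in changing environments. Existing adaptive regret bounds grow with the length of the interval or with the total compression loss of the best subspace, so every discarded direction contributes to them. We show that the $k$ largest discarded directions suffice. Our algorithm has regret
$$O\Big((\sigma_{k+1}+\dots+\sigma_{2k})\sqrt{\ln(nT)}+k\ln n+k\ln^2T\Big)$$
on every interval, where $\sigma_j$ are the singular values of the data in that interval, $n$ is the dimension and $T$ is the horizon. It needs no prior bound on these values, and it retains the best loss-based guarantee. We also determine the minimax static regret for every residual spectrum, up to a constant factor and an additive $O(k\ln(nT))$. The leading term of our interval bound is within a factor $O(\sqrt{\ln T})$ of this value, and that factor cannot be removed in general.

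## 1 Introduction

An online learner commits to a decision in each round and then observes its loss. Static regret compares the learner with one decision for the whole horizon. Adaptive regret [1] makes the comparison on every interval, which is more informative when the data drift. A strongly adaptive bound [2] is one that also scales with the difficulty of the interval itself.

In online PCA the decision is a $k$-dimensional subspace of $\mathbb R^n$. Let $L$ bound the compression loss of the best subspace, and put $D_0=(n-k)\ln\frac n{n-k}\le k$. Warmuth and Kuzmin [3] obtained static regret $O(\sqrt{LD_0}+D_0)$, and Nie, Kotłowski and Warmuth [4] showed that this is optimal in terms of $L$. Yuan and Lamperski [5] added a fixed-share step. Their main theorem bounds the adaptive regret, for known $L$, by
$$O(\sqrt{LD}+D),\qquad D=(n-k)\ln\big(n(1+(n-k)T)\big)+1. \tag{1}$$

Zhao, Xie, Zhang and Zhou [6] later gave a strongly adaptive PCA algorithm with one projection per round. The sharpest interval guarantee that we can assemble from the literature starts copies of the algorithm of [3] in every round and combines them by a sleeping-experts method such as [7]. On an interval $J$ with optimal loss $L_J$, its regret is
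$$O\Big(\sqrt{L_J(D_0+\ln T)}+D_0+\ln T\Big). \tag{2}$$
Recent work reduces the memory needed for static regret [8], with bounds that depend on the horizon.

The quantity $\sqrt{L_J}$ is the Frobenius norm of the residual. It is large whenever weak noise is spread over many directions, even if none of them competes with the principal subspace. This paper replaces the main term $\sqrt{L_JD_0}$ by a functional $\Gamma_J$ of the residual singular values. Up to a constant, $\Gamma_J$ is never larger, and for isotropic noise it is smaller by a factor of order at least $\sqrt{n/(k\ln n)}$. We prove that $\Gamma_J$ is the correct order for each spectrum. To our knowledge this is new even for static regret. Spectral conditions on the residual have been used for online embeddings [9] and for streaming estimation [10], which are not regret problems.

The algorithm has two parts. The first is a static learner that smooths the eigenvalue threshold with a Gaussian whose width follows the threshold. Gaussian smoothing itself is a standard tool [11]. The second is a chain that merges learners with different starting times and gives priority to the older ones. Protecting a preferred learner at almost no cost is due to [12, 13, 14], and chains of such combiners appear in [13].

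These combiners pay for the squared disagreement between learners, which is not evidently controlled by the residual spectrum. Our main new step avoids that payment. We show that an old prediction with non-negligible weight is nearly optimal for the recent data. We then show that it can be merged with the new prediction as if the loss were mixable in the sense of Vovk [15], up to an error with a small sum.

The improvement is in regret. The algorithm runs in polynomial time but is slower than that of [5].

### 1.1 Notation

Throughout, $n,T\ge2$ and $1\le k<n$. Constants in $O(\cdot)$, and those written $c>0$, are universal. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$, and $\lambda_j=0$ for $j>n$. Scalar functions act on symmetric matrices through their eigenvalues. For a projection $\Pi$ we write $\Pi^\perp=I-\Pi$. Let
$$\mathcal F=\{P:0\preceq P\preceq I,\ \operatorname{Tr}P\le k\},\qquad \Lambda(C)=\sum_{i\le k}\lambda_i(C).$$
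For $C\succeq0$ we have $\Lambda(C)=\max_{P\in\mathcal F}\operatorname{Tr}(PC)$. The standard normal distribution function and density are $\Phi$ and $\phi$.

## 2 Problem Formulation

In round $t$ the learner draws a rank-$k$ projection $\widehat P_t$. It then sees $\mathbf x_t$, with $\|\mathbf x_t\|_2\le1$, and loses $\|\mathbf x_t-\widehat P_t\mathbf x_t\|_2^2$. The data sequence is arbitrary. With $C_{r,t}=\sum_{r\le t'<t}\mathbf x_{t'}\mathbf x_{t'}^\top$, the regret on $J=[r,s]$ is
$$\mathcal R_J=\Lambda(C_{r,s+1})-\sum_{t\in J}\mathbb E[\mathbf x_t^\top\widehat P_t\mathbf x_t].$$
The adaptive regret of [5] is $\mathcal R_a=\max_J\mathcal R_J$.

It suffices to predict with a matrix $W_t\in\mathcal F$ and to count its gain $\mathbf x_t^\top W_t\mathbf x_t$. Indeed, we can raise the eigenvalues of $W_t$ within $[0,1]$ until its trace is $k$. The mixture decomposition of [3] then samples a rank-$k$ projection with that mean.

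Let $\sigma_j=\lambda_j(C_{r,s+1})^{1/2}$, and let $N(y)=\#\{j>k:\sigma_j>y\}$. Define $\omega(0)=0$ and
$$\omega(N)=\begin{cases}N\sqrt{\ln(ek/N)},&0<N\le k,\\ k\sqrt{\ln(eN/k)},&N\ge k.\end{cases}$$
This function is increasing and concave. We measure the residual on $J$ by
$$L_J=\sum_{j>k}\sigma_j^2,\qquad G_J=\sum_{j=k+1}^{2k}\sigma_j^2,\qquad \Gamma_J=\int_0^\infty\omega(N(y))\,dy. \tag{3}$$
All three quantities are monotone under inclusion of intervals.

**Lemma 1.** *We have*
$$\sqrt{G_J}\le\sum_{j=k+1}^{2k}\sigma_j\le\Gamma_J\le\sqrt{\ln(en)}\sum_{j=k+1}^{2k}\sigma_j,\qquad \Gamma_J=O(\sqrt{L_JD_0}).$$

*Proof.* The first chain follows from $\int_0^\infty\min\{N(y),k\}\,dy=\sum_{j=k+1}^{2k}\sigma_j$. By Cauchy–Schwarz,
$$\Gamma_J=\sum_{j=1}^{n-k}(\omega(j)-\omega(j-1))\sigma_{k+j}\le\Big(L_J\int_0^{n-k}\omega'(y)^2dy\Big)^{1/2}.$$
We have $\omega'(y)^2\le\ln(ek/y)$ for $y\le k$, and $\omega'(y)^2\le k^2/y^2$ for $y>k$. The integral is therefore at most $(n-k)\ln\frac{e^2k}{n-k}$ if $n\le2k$, and at most $3k$ otherwise. In both cases it is $O(D_0)$. ∎

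## 3 Learning the Best Subspace from a Fixed Starting Time

We first treat a learner that starts at a given time $r$. To merge such learners later, we need more than a regret bound.

Call predictions $P_t\in\mathcal F$ *certified* if they come with numbers $v_t$, computed from the data before round $t$, such that $v_r=0$ and
$$v_{t+1}-v_t\le\mathbf x_t^\top P_t\mathbf x_t, \tag{4}$$
$$v_t-v_{t'}\le\operatorname{Tr}(P_tC_{t',t})\qquad(r\le t'\le t). \tag{5}$$
Condition (4) says that the certified gain is actually earned. Condition (5) says that the current prediction would have earned the certified gain of every recent window. The *deficit* on $J=[r,s]$ is
$$\delta_J=\max_{r\le t\le s+1}\big(\Lambda(C_{r,t})-v_t\big).$$
By (4), the deficit bounds the learner's regret on $J$.

Let $\mathcal I(p)=\phi(\Phi^{-1}(p))$ and $H(P)=\operatorname{Tr}\mathcal I(P)$. Define
$$\Psi(C,\tau)=k\tau^2+\max_{0\preceq P\preceq I}\big\{\operatorname{Tr}(P(C-\tau^2I))+\tau H(P)\big\}. \tag{6}$$
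Since $\mathcal I'=-\Phi^{-1}$, the maximum is attained at $f_\tau(C)$, where $f_\tau(\lambda)=\Phi(\lambda/\tau-\tau)$. This is a threshold at $\tau^2$, smoothed over a width $\tau$. Put $\tau_*=4\sqrt{\ln(nT)}$ and
$$\bar H_t(y)=\sqrt2\,\omega\big(\#\{j>k:\lambda_j(C_{r,t})>y^2/2\}\big)+2ne^{-y^2/16}.$$

> **Algorithm 1: Gaussian threshold learner started at $r$**
>
> In each round $t\ge r$:
>
> 1. Let $\tau_t$ be the least $\tau\ge\tau_*$ with $\operatorname{Tr}f_\tau(C_{r,t})\le k$.
> 2. Predict $P_t=f_{\tau_t}(C_{r,t})$.
> 3. Put $\Psi_t=\Psi(C_{r,t},\tau_t)$ and $B_t=\int_{\tau_*}^{\tau_t}\bar H_t(y)\,dy$.
> 4. After receiving $\mathbf x_t$, set
> $$v_{t+1}=v_t+\min\{\mathbf x_t^\top P_t\mathbf x_t,\ (\Psi_{t+1}-B_{t+1})-(\Psi_t-B_t)\}.$$

The next lemma connects the smoothing with $\omega$.

**Lemma 2.** *If $0\preceq C\preceq C_{r,t}$ and $\operatorname{Tr}f_\tau(C)=k$, then $H(f_\tau(C))\le\bar H_t(\tau)$.*

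*Proof.* The function $\mathcal I$ is concave, symmetric about $1/2$, and zero at $0$. In particular it is subadditive. Also $\mathcal I(p)=\mathbb E[Z\mathbf 1_A]$, where $Z$ is standard normal and $A$ is its upper tail event of probability $p$. Cauchy–Schwarz gives $\mathcal I(p)\le\sqrt p$. Jensen's inequality for $e^{aZ}$ conditioned on $A$, optimized over $a$, gives $\mathcal I(p)\le p\sqrt{2\ln(1/p)}$.

Let $N$ be the count in the definition of $\bar H_t(\tau)$. Every index beyond $k+N$ has $\lambda_i(C)/\tau-\tau\le-\tau/2$. Together these indices contribute at most $ne^{-\tau^2/8}$ to $H$, and some $\beta\le ne^{-\tau^2/8}$ to the trace. By concavity and symmetry, the other indices contribute at most
$$(k+N)\,\mathcal I\Big(\frac{N+\beta}{k+N}\Big)\le(k+N)\,\mathcal I\Big(\frac{\min\{k,N\}}{k+N}\Big)+\sqrt{n\beta}\le\sqrt2\,\omega(N)+ne^{-\tau^2/16}.\qquad∎$$

**Theorem 1.** *Algorithm 1 is certified. For every $J=[r,s]$, its deficit satisfies*
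$$\delta_J=O\big(\Gamma_J+k\ln(nT)\big).$$

*Proof sketch.* We insert each data point continuously. The potential (6) then grows by the instantaneous gain plus $H\,d\tau$, and Lemma 2 bounds $\int H\,d\tau$ by $O(\Gamma_J+1)$. The difference between the instantaneous and the actual gain is a sum over pairs of eigenvalues. Pairs on the same side of the threshold again give $\int H\,d\tau$. Pairs on opposite sides are charged to the top $2k$ eigenvalues. Appendix A contains the full proof.

To retain (2), we also use the regularized-leader form of the algorithm of [3]. Let $\Delta(Y,Y')=\operatorname{Tr}(Y(\ln Y-\ln Y'))$. Let $Y_t$ minimize $\eta\operatorname{Tr}(YC_{r,t})+\Delta(Y,I/n)$ over matrices with $0\preceq Y\preceq I/(n-k)$ and $\operatorname{Tr}Y=1$. The *entropic learner* predicts $P_t=I-(n-k)Y_t$ and takes $v_t$ to be its cumulative gain.

**Lemma 3.** *For $0<\eta\le1$, the entropic learner is certified and $\delta_J\le\eta L_J+2D_0/\eta$.*

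*Proof.* Let $F_t$ be the minimum value. Testing one minimizer in the other problem gives
$$F_{t+1}-F_t\le\eta\,\mathbf x_t^\top Y_t\mathbf x_t,\qquad F_t-F_{t'}\ge\eta\operatorname{Tr}(Y_tC_{t',t}).$$
These imply (5), and (4) is an equality.

The regret estimate is the usual one [3, 16]. By first-order optimality, the objective at time $t$ is at least $F_t+\Delta(Y,Y_t)$ at every feasible $Y$. The Gibbs variational principle and the Golden–Thompson inequality then give
$$F_{t+1}-F_t\ge-\ln\operatorname{Tr}\exp(\ln Y_t-\eta\mathbf x_t\mathbf x_t^\top)\ge(1-e^{-\eta})\,\mathbf x_t^\top Y_t\mathbf x_t.$$
Now sum over rounds, and use $(n-k)F_t\le\eta L_{[r,t-1]}+D_0$ and $\eta/(1-e^{-\eta})\le1+\eta$. ∎

## 4 Online Adaptive PCA

The adaptive algorithm is a chain of *stages*. In every round a stage receives a prediction $W_t$, an auxiliary matrix $Q_t$ and a value $V_t$. It passes on $W_t^+$, $Q_t^+$ and $V_t^+$. All values are $0$ at time $1$. The roles in (4) and (5) are now separated: $W_t$ earns the value, while $Q_t$ satisfies the window condition.

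Each stage has an interval $J_0$, a rate $\eta\le1/16$, and its own learner $(P_t,v_t)$ started at the first round $r$ of $J_0$. The stage also forms a projection $\Pi_t$ and a matrix $\widetilde P_t$, in one of two ways.

- An **entropic stage** uses the entropic learner with rate $\eta$. It sets $\Pi_t=I$ and $\widetilde P_t=P_t$.
- A **Gaussian stage** uses Algorithm 1 and has a threshold $\theta\ge1$. Here $\Pi_t$ projects onto the eigenvectors of $C_{r,t}$ with eigenvalue above $\theta$. Put $h_\rho(\lambda)=\big(1-\frac{\rho}{\lambda-\theta}\big)_+$ for $\lambda>\theta$, and $h_\rho(\lambda)=0$ otherwise. The stage sets $\widetilde P_t=P_th_{\rho_t}(C_{r,t})$, where $\rho_t\ge0$ is the least number for which $\operatorname{Tr}\widetilde P_t\le\operatorname{Tr}(\Pi_tQ_t)$.

In both cases $P_t$ commutes with $\Pi_t$, and $0\preceq\widetilde P_t\preceq\Pi_t$. For $P\in\mathcal F$ define the affine function
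$$\mathcal E_t(P)=\mathbf x_t^\top\big(\Pi_t(I-P)\Pi_t+\Pi_t^\perp P\,\Pi_t^\perp\big)\mathbf x_t\in[0,1].$$

> **Algorithm 2: One stage, with prior weight $\alpha$**
>
> For $t\notin J_0$, copy the input: $W_t^+=W_t$, $Q_t^+=Q_t$ and $V_{t+1}^+-V_t^+=V_{t+1}-V_t$.
>
> For $t\in J_0$, starting from $c_r=0$:
>
> 1. Compute
> $$q_t=\frac{(1-\alpha)e^{\eta(V_t-V_r)}}{(1-\alpha)e^{\eta(V_t-V_r)}+\alpha e^{\eta(v_t-c_t)}},\qquad\kappa_t=17\eta q_t(1-q_t).$$
> 2. Form $M_t=(I-\tfrac12\Pi_t)Q_t(I-\tfrac12\Pi_t)+\tfrac34\widetilde P_t$.
> 3. Output
> $$Q_t^+=q_tQ_t+(1-q_t)P_t,$$
> $$W_t^+=(q_t-\tfrac{\kappa_t}2)W_t+(1-q_t-\tfrac{\kappa_t}2)P_t+\kappa_tM_t.$$
> 4. Receive $\mathbf x_t$. Put $\zeta_t=\mathcal E_t(P_t)+\mathbf x_t^\top(\Pi_t-\widetilde P_t)\mathbf x_t$ and $c_{t+1}=c_t+34\eta q_t\zeta_t$.
> 5. Set
> $$V_{t+1}^+=V_r^++\tfrac1\eta\ln\big[(1-\alpha)e^{\eta(V_{t+1}-V_r)}+\alpha e^{\eta(v_{t+1}-c_{t+1})}\big].$$

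> **Algorithm 3: Online adaptive PCA**
>
> **Input:** a family $\mathcal J$ of intervals, any two of which are nested or disjoint. The default is $\mathcal J=\{[r,T]:1\le r\le T\}$.
>
> 1. For each $J_0\in\mathcal J$ and each power of two $\eta\in[\frac1{32T},\frac1{16}]$, create one entropic stage. Also create one Gaussian stage for each power of two $\theta\in[1,2T]$.
> 2. Order the stages by nonincreasing $|J_0|$. If there are $N_{\rm st}$ of them, set $\alpha=1/(64TN_{\rm st})$.
> 3. Feed the first stage with Algorithm 1 started at time $1$, taking $W_t=Q_t=P_t$ and $V_t=v_t$. Feed each later stage with the output of its predecessor.
> 4. Sample $\widehat P_t$ from the prediction of the last stage.

Since $|\mathcal J|\le2T$, we have $\ln(T/\alpha)=O(\ln T)$.

The following lemma is the central step. It shows that the extra gain of $M_t$ pays for the disagreement between the old and new predictions.

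**Lemma 4.** *At every position in the chain, $W_t,Q_t\in\mathcal F$ and $V_{t+1}-V_t\le\mathbf x_t^\top W_t\mathbf x_t$.*

*Proof.* Fix $t$ and omit it from the notation. We use induction along the chain, with one additional claim: $Q$ is a convex combination $\sum_iw_iP^i$ of matrices in $\mathcal F$ such that
$$V_{t+1}-V_t\le2\ln\sum_iw_i\exp(\mathbf x^\top P^i\mathbf x/2). \tag{7}$$
At the start of the chain all claims follow from (4). Inactive stages preserve them, so consider an active stage.

*Feasibility.* We have $0\preceq M\preceq(I-\Pi/2)^2+\frac34\Pi=I$. In a Gaussian stage,
$$\operatorname{Tr}M=\operatorname{Tr}Q-\tfrac34\operatorname{Tr}(\Pi Q)+\tfrac34\operatorname{Tr}\widetilde P\le k.$$
In an entropic stage, $M=\frac14Q+\frac34P$. Thus $M\in\mathcal F$. Since $\kappa/2\le\min\{q,1-q\}$, both outputs lie in $\mathcal F$.

*The gain of $M$.* Write $\mathbf a=\Pi\mathbf x$, $\mathbf b=\Pi^\perp\mathbf x$, $m=\|\mathbf a\|_2^2$ and $g=\mathbf x^\top P\mathbf x$. Expansion gives
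$$\mathbf x^\top M\mathbf x=\frac{\mathbf x^\top Q\mathbf x+m}2+\frac14\mathbf a^\top(I-Q)\mathbf a+\frac12\mathbf b^\top Q\mathbf b-\frac34\mathbf x^\top(\Pi-\widetilde P)\mathbf x.$$
Because $P$ commutes with $\Pi$, we have $g-m\le\mathcal E(P)$. Hence
$$\mathbf x^\top M\mathbf x+\zeta\ge\frac{\mathbf x^\top Q\mathbf x+g}2+\frac{\mathcal E(Q)+\mathcal E(P)}4. \tag{8}$$
For every $P'\in\mathcal F$, the inequality $P'^2\preceq P'$ gives
$$(\mathbf x^\top P'\mathbf x-m)^2\le\|(P'-\Pi)\mathbf x\|_2^2\le\mathcal E(P').$$
Let the random variable $X$ take the value $g$ with probability $1/2$, and the value $\mathbf x^\top P^i\mathbf x$ with probability $w_i/2$. As $\mathcal E$ is affine, the right side of (8) is at least $\mathbb EX+\frac12\mathbb E(X-m)^2$. This is at least $2\ln\mathbb Ee^{X/2}$, since $e^y\le1+y+y^2$ for $|y|\le1$.

Let $u\in[0,1]$ be the smaller of $\mathbf x^\top W\mathbf x$ and the right side of (7). By induction, $V_{t+1}-V_t\le u$. Using $\ln\cosh y\ge y^2/2-y^4/12$, we obtain
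$$\mathbf x^\top M\mathbf x+\zeta\ge2\ln\frac{e^{u/2}+e^{g/2}}2\ge\frac{u+g}2+\frac{(u-g)^2}{17}. \tag{9}$$

*The value.* Define
$$F(\chi)=\tfrac1\eta\ln\big(qe^{\eta u}+(1-q)e^{\eta(g-\chi)}\big),\qquad\chi_0=34\eta q\zeta\le\tfrac{17}4.$$
Then $V_{t+1}^+-V_t^+\le F(\chi_0)$. On $[0,\chi_0]$ we have $-F'\ge(1-q)e^{-\eta(1+\chi_0)}\ge(1-q)/2$. Therefore
$$F(\chi_0)\le F(0)-\kappa\zeta\le qu+(1-q)g+\eta q(1-q)(u-g)^2-\kappa\zeta\le\mathbf x^\top W^+\mathbf x.$$
The second step again uses $e^y\le1+y+y^2$, and the third uses (9).

Finally, the power mean inequality gives $F(0)\le2\ln(qe^{u/2}+(1-q)e^{g/2})$. This proves (7) for $Q^+$. ∎

**Lemma 5.** *Consider a stage with interval $J_0$, and let $J=[r,s]$ be a prefix of $J_0$. Let $\delta_J$ be the deficit of its learner, and put*
$$R=\delta_J+c_{s+1}+\frac{\ln(T/\alpha)}\eta.$$

*(a) Algorithm 3 satisfies $\mathcal R_J\le R+1$.*

*(b) If $t\in J$ and $q_t\ge1/T$, the input of the stage satisfies $\operatorname{Tr}(Q_tC_{r,t})\ge\Lambda(C_{r,t})-R$.*

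*Proof.* (a) Keeping only the second term in Step 5 gives $V_{s+1}^+-V_r^+\ge\Lambda(C_{r,s+1})-R$.

The interval of a later stage is contained in $J_0$ or disjoint from it. Its intersection with $J$ is therefore one of its own prefixes, possibly empty. Keeping only the first term in its Step 5 shows that it lowers the increment of the value over $J$ by at most $-32T\ln(1-\alpha)\le1/N_{\rm st}$. Now apply Lemma 4 at the end of the chain.

(b) We claim that $V_t-V_r\le\operatorname{Tr}(Q_tC_{r,t})$ at every position up to the input of our stage. At the start of the chain this is (5). An earlier stage whose interval is disjoint from $J_0$ copies its input.

Every other earlier stage has an interval containing $J_0$. Its Step 5 is a convex function of $(V,v-c)$, with gradient $(q_t,1-q_t)$ at time $t$. In the variables of that stage,
$$V_t^+-V_r^+\le q_t(V_t-V_r)+(1-q_t)\big(v_t-v_r-(c_t-c_r)\big)\le\operatorname{Tr}(Q_t^+C_{r,t}).$$
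The last step uses the induction hypothesis, (5) and $c_t\ge c_r$. This proves the claim.

For our stage, $q_t\ge1/T$ implies
$$V_t-V_r\ge v_t-c_t-\frac{\ln(T/\alpha)}\eta\ge\Lambda(C_{r,t})-R.\qquad∎$$

Near-optimality of $Q_t$ means that little has to be removed from $P_t$ in forming $\widetilde P_t$.

**Lemma 6.** *In a Gaussian stage, if $\operatorname{Tr}(Q_tC_{r,t})\ge\Lambda(C_{r,t})-R$, then $\rho_t\le R$.*

*Proof.* Omit $t$, and work in an eigenbasis of $C=C_{r,t}$. Let $\nu_i=(\lambda_i-\theta)_+$, and let $d$ be the number of indices $i\le k$ with $\nu_i>R$. If $d=0$, then $h_R(C)=0$ and we are done. Otherwise,
$$\operatorname{Tr}(Ph_R(C))\le\sum_{i\le k}h_R(\lambda_i)\le d-R/\nu_d.$$
Subtracting $\sum_iQ_{ii}\min\{\lambda_i,\theta\}\le\sum_{i\le k}\min\{\lambda_i,\theta\}$ from the hypothesis gives
$$\sum_{i\le d}\nu_i-R\le\sum_iQ_{ii}\nu_i\le\nu_d\operatorname{Tr}(\Pi Q)+\sum_{i\le d}(\nu_i-\nu_d).$$
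Thus $\operatorname{Tr}(\Pi Q)\ge d-R/\nu_d$. ∎

We can now state the main result.

**Theorem 2.** *For every sequence with $\|\mathbf x_t\|_2\le1$, Algorithm 3 with the default family satisfies, on every interval $J\subseteq[1,T]$,*
$$\boxed{\ \mathcal R_J=O\Big(\Gamma_J+\sqrt{G_J\ln T}+k\ln n+k\ln^2T\Big).\ } \tag{10}$$
*It simultaneously satisfies (2). If $J$ starts at time $1$, then also $\mathcal R_J=O(\Gamma_J+k\ln(nT))$.*

*Proof sketch.* By Lemma 5(a), it remains to bound $c_{s+1}$ for one suitable stage. Take a Gaussian stage with $\theta$ of order $1+G_J/k$, so that at most $2k$ eigenvalues exceed $\theta$. Lemmas 5(b) and 6 lead to
$$c_{s+1}=O\big(\eta(G_J+\delta_J+Rk\ln T)\big).$$
When $\eta k\ln T$ is small, the term containing $R$ can be absorbed. Appendix B contains the full proof.

Lemma 1 turns (10) into the bound in the abstract. Since $D_0+\ln T\le D$, Theorem 2 also implies (1), without knowledge of $L$.

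**Running time.** An active stage uses $O(n^3)$ arithmetic operations per round, apart from one-dimensional root finding and evaluations of $\Phi$. The default family has $O(T\ln^2T)$ active stages.

The dyadic family has only $O(\ln^3T)$ active stages in each round. The proof of Theorem 2 applies to each of its members. Every interval is a disjoint union of $O(\ln T)$ members, as in [2], and regret is subadditive over such unions. This faster version therefore satisfies (10) and (2) with an extra factor $O(\ln T)$.

## 5 Lower Bounds

### 5.1 A Lower Bound for Every Residual Spectrum

The next theorem shows that $\Gamma$ cannot be improved, even for a learner that knows the interval and the bounds on its singular values.

**Theorem 3.** *Let $\bar\sigma_{k+1}\ge\dots\ge\bar\sigma_n\ge0$, and let $\bar\Gamma$ be the corresponding integral in (3). Suppose that $T\ge k\bar\sigma_{k+1}^2+\sum_{j>k}\bar\sigma_j^2$. For every algorithm there is a sequence with $\sigma_j\le\bar\sigma_j$ for all $j>k$ and*
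$$\mathcal R_{[1,T]}\ge c\,\bar\Gamma-O(k\ln n).$$

*Proof sketch.* As in [4], the coordinate directions play an elimination tournament. We choose the number of survivors and the length of each phase to fit the prescribed spectrum. Each phase then contributes one piece of the integral $\bar\Gamma$. See Appendix C.

By Theorems 1 and 3, the minimax static regret of this class is $\Theta(\bar\Gamma)$, up to an additive $O(k\ln(nT))$.

### 5.2 The Cost of Adapting to Every Interval

For data in $k+1$ dimensions, $\sqrt{G_J}=\sigma_{k+1}$ and $\Gamma_J=\sigma_{k+1}\sqrt{\ln(ek)}$. The following result therefore shows that $\ln T$ in the second term of (10) cannot be replaced by $o(\ln T)$.

**Theorem 4.** *Fix $k$, and let $T$ be sufficiently large. Suppose that an algorithm guarantees $\mathcal R_J\le a\sqrt{G_J}+T^{1/32}$ on all intervals of all sequences in $\{\mathbf e_1,\dots,\mathbf e_{k+1}\}^T$. Then $a\ge c\sqrt{\ln T}$.*

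The proof, in Appendix D, is a standard change-of-measure argument. Related trade-offs for experts appear in [12, 13].

## 6 Examples

**Isotropic residual.** Let $n\ge2k$, and suppose that $\sigma_{k+1},\dots,\sigma_n$ are all of order $\sigma$ on an interval. The leading terms of the three bounds are as follows.

| Bound | Order of the leading term |
|---|---|
| Yuan and Lamperski, Eq. (1) | $\sigma n\sqrt{\ln(nT)}$ |
| Best loss-based bound, Eq. (2) | $\sigma\sqrt{n(k+\ln T)}$ |
| Theorem 2 | $\sigma\sqrt{k\,(k\ln(en/k)+\ln T)}$ |

The dependence on $n$ falls from polynomial to logarithmic. When $k\ge\ln T$, the last row matches Theorem 3 up to a constant.

**Large loss with a bounded residual spectrum.** Let $k=1$ and $n=T+1$. On every interval with $\sigma_2=O(1)$, Theorem 2 gives regret $O(\ln^2T)$. Such intervals can have linear loss. For instance, $\mathbf x_t=(\mathbf e_1+\mathbf e_{t+1})/\sqrt2$ has $\sigma_2^2\le1/2$ and $L_J=(|J|-1)/2$. Bound (2) then gives only $O(\sqrt{|J|\ln T}+\ln T)$.

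## 7 Conclusion

We determined the static regret of online PCA for each residual spectrum, up to constants and an additive $O(k\ln(nT))$. We also gave one algorithm that attains this order on all intervals, at an additional cost of $O(\sqrt{G_J\ln T}+k\ln^2T)$. We do not know whether the term $k\ln^2T$ is necessary. It is also open whether (10) can be achieved by updating a single matrix, as the algorithm of [5] does.

---

# Supplementary

We use one standard fact from perturbation theory. Along $C(\xi)=C+\xi\mathbf x\mathbf x^\top$, the ordered eigenvalues are nondecreasing and piecewise analytic. For suitable orthonormal eigenvectors $\mathbf u_i$, we have $\dot\lambda_i=(\mathbf u_i^\top\mathbf x)^2$, so $\sum_i\dot\lambda_i\le1$. For a continuously differentiable $f$, the Daleckii–Krein formula [17, Theorem V.3.3] gives, almost everywhere,
$$\frac d{d\xi}\,\mathbf x^\top f(C(\xi))\mathbf x=\sum_{i,j}\dot\lambda_i\dot\lambda_j\,f[\lambda_i,\lambda_j]. \tag{11}$$
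Here $f[\lambda,\lambda']=\frac{f(\lambda)-f(\lambda')}{\lambda-\lambda'}$ and $f[\lambda,\lambda]=f'(\lambda)$. In particular, if $f[\lambda_i,\lambda_j]\le b_i+b_j$ with all $b_i\ge0$, then (11) is at most $2\sum_ib_i\dot\lambda_i$.

## A Proof of Theorem 1

Write $z_i=\lambda_i/\tau-\tau$, $p_i=\Phi(z_i)$ and $g_t=\mathbf x_t^\top P_t\mathbf x_t$. Thus $H=\sum_i\phi(z_i)$. For $\tau\ge\tau_*$, the Gaussian tail bound gives
$$\lambda_i\le\tau^2/2\ \Rightarrow\ p_i\le(nT)^{-2},\qquad\lambda_i\ge2\tau^2\ \Rightarrow\ 1-p_i\le(nT)^{-2}. \tag{12}$$
The function $f_\tau(\lambda)$ increases in $\lambda\ge0$ and decreases in $\tau$. Hence $\tau_t$ is nondecreasing, and $\operatorname{Tr}P_t=k$ whenever $\tau_t>\tau_*$. By (12), $\tau_r=\tau_*$ and $\tau_t\le\max\{\tau_*,\sqrt{2T}\}$.

We will need
$$\Lambda(C_{r,t})\le\Psi_t\le\Lambda(C_{r,t})+3k\tau_t^2,\qquad g_t\le\Psi_{t+1}-\Psi_t. \tag{13}$$
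The first inequality follows by testing a top-$k$ projection in (6). For the second, Mills' ratio gives $\phi(z)\le(1+\tau)\Phi(z)$ for $z\ge-\tau$, so $H(P_t)\le2k\tau_t$. The third follows by testing $P_t$ at time $t+1$.

The function $\bar H_t(y)$ is nondecreasing in $t$ and nonincreasing in $y$. Therefore, for $t'\le t$,
$$B_t-B_{t'}\ge\int_{\tau_{t'}}^{\tau_t}\bar H_t(y)\,dy\ge(\tau_t-\tau_{t'})\bar H_t(\tau_t). \tag{14}$$
Direct integration gives $B_{s+1}\le2\Gamma_J+4$.

**The certificate.** Condition (4) holds by definition. Testing $P_t$ in (6) at time $t'$ gives
$$\Psi_t-\Psi_{t'}\le\operatorname{Tr}(P_tC_{t',t})+(\tau_t-\tau_{t'})H(P_t)+(\tau_t^2-\tau_{t'}^2)(k-\operatorname{Tr}P_t).$$
Either $\tau_t=\tau_{t'}$ or $\operatorname{Tr}P_t=k$. In both cases the last term vanishes, and Lemma 2 and (14) bound the middle term by $B_t-B_{t'}$. Since $v_t-v_{t'}\le(\Psi_t-B_t)-(\Psi_{t'}-B_{t'})$, condition (5) follows.

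**One round.** For $\xi\in[t,t+1]$, let $C(\xi)=C_{r,t}+(\xi-t)\mathbf x_t\mathbf x_t^\top$. Define $\tau(\xi)$ and $P(\xi)$ by Steps 1 and 2 of Algorithm 1. The trace in Step 1 is smooth, with a strictly negative derivative in $\tau$. The implicit function theorem therefore shows that $\tau(\xi)$ is Lipschitz. Put
$$S(\xi)=\sum_{i,j}\dot\lambda_i\dot\lambda_j\,f_{\tau(\xi)}[\lambda_i,\lambda_j]\ge0.$$
Increasing $\tau$ only decreases $f_\tau(C)$. Thus (11) gives $\mathbf x_t^\top P(\xi)\mathbf x_t\le g_t+\int_t^{t+1}S$.

From (6), $\nabla_C\Psi=P$ and $\partial_\tau\Psi=2\tau(k-\operatorname{Tr}P)+H(P)$. Moreover, $\operatorname{Tr}P=k$ wherever $\dot\tau>0$. Lemma 2 and (14) now give
$$\Psi_{t+1}-\Psi_t=\int_t^{t+1}\big(\mathbf x_t^\top P(\xi)\mathbf x_t+H\dot\tau\big)d\xi\le g_t+\int_t^{t+1}S+B_{t+1}-B_t.$$
It follows that $v_t\ge\Psi_t-\Psi_r-B_t-\int_r^tS$. By (13),
$$\delta_J\le3k\tau_*^2+B_{s+1}+\int_r^{s+1}S. \tag{15}$$

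**Divided differences.** Let $\sigma_j$ be the singular values on the whole of $J$. For $i\le2k$, put
$$i^*=\max\{i,2k+1-i\}\in[k+1,2k],\qquad\ell_i=\tau_*^2+2\sigma_{i^*}^2.$$
We claim that $f_\tau[\lambda_i,\lambda_j]\le b_i+b_j$ along the path, where
$$b_i=\frac{\phi(z_i)}\tau+\mathbf 1_{\{i\le2k\}}\Big(\frac2{\lambda_i}\mathbf 1_{\{\lambda_i\ge1\}}+\frac1{\sqrt{\lambda_i}}\mathbf 1_{\{0<\lambda_i\le\ell_i\}}\Big).$$

If $z_iz_j\ge0$, the first terms suffice, because $\phi$ is monotone on each half-line. Otherwise, say $\lambda_i>\tau^2>\lambda_j$. Then $p_1,\dots,p_i>1/2$, so $i\le2k$. If $\lambda_j\le\lambda_i/2$, the divided difference is at most $2/\lambda_i$, as required.

In the remaining case $\lambda_i<2\lambda_j<2\tau^2$, and
$$f_\tau[\lambda_i,\lambda_j]\le\phi(0)/\tau\le\lambda_i^{-1/2}\le\lambda_j^{-1/2}.$$
It is enough to show that the last term is present in $b_i$ or in $b_j$.

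- If $j>2k$, then $\lambda_i<2\sigma_{2k}^2\le\ell_i$.
- If $k<j\le2k$, then $\lambda_j\le\sigma_j^2\le\ell_j$.
- If $j\le k$ and $\tau=\tau_*$, then $\lambda_j<\tau_*^2\le\ell_j$.
- If $j\le k$ and $\tau>\tau_*$, the trace is $k$. Thus $\sum_{l>k}p_l=\sum_{l\le k}(1-p_l)\ge(k-j+1)/2$. Each term on the left is at most $1/2$. If $\lambda_{2k+1-j}\le\tau^2/2$, then (12) would make the sum smaller than $(k-j+1)/2$. Hence $\lambda_j<\tau^2<2\sigma_{2k+1-j}^2\le\ell_j$.

This proves the claim, so $S\le2\sum_ib_i\dot\lambda_i$.

**Integration.** The terms restricted to $i\le2k$ contribute at most
$$\sum_{i\le2k}\big(2\ln T+2\sqrt{\ell_i}\big)=O\Big(k\ln(nT)+\sum_{j=k+1}^{2k}\sigma_j\Big)$$
to $\int\sum_ib_i\dot\lambda_i$. For the other terms, $\dot\lambda_i=\tau\dot z_i+(z_i+2\tau)\dot\tau$ gives
$$\sum_i\frac{\phi(z_i)}\tau\dot\lambda_i=\frac d{d\xi}\operatorname{Tr}P+\frac{\dot\tau}\tau\sum_iz_i\phi(z_i)+2H\dot\tau.$$
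Since $z\phi(z)\le\Phi(z)$, its integral is at most $k+k\ln T+2B_{s+1}$. Substituting these estimates into (15) and applying Lemma 1 completes the proof. ∎

## B Proof of Theorem 2

Fix $J=[r,s]$, a prefix of a member $J_0$ of $\mathcal J$. For the default family, every interval has this form. We first prove two estimates for a Gaussian stage on $J_0$.

**Lemma 7.** *If $\theta\ge\max\{1,G_J/k\}$ and $R\ge1$, then*
$$\sum_{t\in J}\mathcal E_t(P_t)=O(k\theta+\delta_J+k\ln T), \tag{16}$$
$$\sum_{t\in J}\mathbf x_t^\top\big(\Pi_t-h_R(C_{r,t})\big)\mathbf x_t\le8Rk\ln(1+T). \tag{17}$$

*Proof.* Since $\sigma_{2k}^2\le G_J/k\le\theta$, at most $2k$ eigenvalues exceed $\theta$ at any time up to $s+1$. Put
$$g_t=\mathbf x_t^\top P_t\mathbf x_t,\qquad m_t=\mathbf x_t^\top\Pi_t\mathbf x_t,\qquad\beta_t=\mathbf x_t^\top\Pi_t^\perp P_t\mathbf x_t.$$
Commutativity gives $\mathcal E_t(P_t)=m_t-g_t+2\beta_t$.

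The matrix $\Pi_t$ is a subgradient of the convex function $C\mapsto\operatorname{Tr}(C-\theta I)_+$ at $C_{r,t}$. Hence
$$\sum_{t\in J}m_t\le\operatorname{Tr}(C_{r,s+1}-\theta I)_+\le\Lambda(C_{r,s+1})+G_J.$$
It follows that $\sum_{t\in J}(m_t-g_t)\le k\theta+\delta_J$. For (16), it remains to bound $\sum_t\beta_t$.

If $\tau_t^2>2\theta$, then $\beta_t\le1/T$ by (12). The other rounds, if any, form a prefix $[r,t_1]$ of $J$. Define the continuously differentiable, nondecreasing function
$$w(\lambda)=(1-16\theta^2/\lambda^2)^2\ \text{ for }\lambda>4\theta,\qquad w(\lambda)=0\ \text{ otherwise}.$$
For $t\le t_1$, applying (12) to each eigenvalue gives
$$\beta_t\le g_t-\mathbf x_t^\top w(C_{r,t})\mathbf x_t+1/T.$$
By (13), $\sum_{r\le t<t_1}g_t\le\Lambda(C_{r,t_1})+6k\theta$.

We have $w'(\lambda)\le1/\lambda$ and $0\le w\le1$. For $\lambda\ge\lambda'$, treating $\lambda'\le\lambda/2$ and $\lambda'>\lambda/2$ separately gives
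$$0\le w[\lambda,\lambda']\le\frac2\lambda\mathbf 1_{\{\lambda>4\theta\}}.$$
The right side of (11) for $w$ therefore has total integral at most $8k\ln T$ along the path of Appendix A.

Let $\bar w(\lambda)=\int_0^\lambda w$, so that $\bar w(\lambda)\ge(\lambda-12\theta)_+$. The derivative of $\operatorname{Tr}\bar w(C(\xi))$ is $\mathbf x_t^\top w(C(\xi))\mathbf x_t$. Hence
$$\sum_{r\le t<t_1}\mathbf x_t^\top w(C_{r,t})\mathbf x_t\ge\operatorname{Tr}\bar w(C_{r,t_1})-8k\ln T\ge\Lambda(C_{r,t_1})-12k\theta-8k\ln T.$$
Together with $\beta_{t_1}\le1$, this yields $\sum_{t\in J}\beta_t\le18k\theta+8k\ln T+2$, which proves (16).

For (17) we use the log-determinant argument of [18] on the range of $\Pi_t$. Let $A$ be the restriction of $C_{r,t}+(R-\theta)I$ to that range. Put $\mathbf a=\Pi_t\mathbf x_t$ and $y=\mathbf a^\top A^{-1}\mathbf a\le1$. For $\lambda>\theta$ we have $1-h_R(\lambda)\le2R/(R+\lambda-\theta)$. The $t$-th term of (17) is thus at most
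$$2Ry\le4R\ln(1+y)=4R\ln\frac{\det(A+\mathbf a\mathbf a^\top)}{\det A}.$$
The matrix $A+\mathbf a\mathbf a^\top$ is a compression of $C_{r,t+1}+(R-\theta)I$. By Cauchy interlacing, the last logarithm is at most the increment in round $t$ of
$$\sum_i\ln\big(1+(\lambda_i(C_{r,t})-\theta)_+/R\big).$$
This quantity starts at $0$ and ends at no more than $2k\ln(1+T)$. ∎

**The spectral bound.** Let
$$\eta_*=\min\Big\{\sqrt{\frac{\ln T}{G_J}},\ \frac1{544k\ln(1+T)}\Big\},$$
where the first entry is infinite if $G_J=0$. If $\eta_*<1/(32T)$, the second entry is the minimum, because $G_J\le T$. Then $T=O(k\ln T)$, and (10) follows from $\mathcal R_J\le T$.

Otherwise, choose a Gaussian stage on $J_0$ with $\eta\in[\eta_*/2,\eta_*]$, and with $\theta$ the least power of two that is at least $\max\{1,G_J/k\}$. Define $R$ as in Lemma 5, and note that $R\ge1$.

Rounds with $q_t<1/T$ contribute at most $2$ in total to $\sum_tq_t\zeta_t$. In the other rounds, Lemmas 5(b) and 6 give $\rho_t\le R$, and so
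$$\Pi_t-\widetilde P_t\preceq\Pi_t(I-P_t)+\big(\Pi_t-h_R(C_{r,t})\big).$$
In those rounds, $\zeta_t\le2\mathcal E_t(P_t)+\mathbf x_t^\top(\Pi_t-h_R(C_{r,t}))\mathbf x_t$. Lemma 7 now gives
$$c_{s+1}\le O\big(\eta(G_J+\delta_J+k\ln T)\big)+272\,\eta Rk\ln(1+T).$$
The last term is at most $R/2$. Substituting into the definition of $R$ and rearranging, we obtain
$$R=O\Big(\delta_J+\eta G_J+\frac{\ln T}\eta\Big)=O\big(\delta_J+\sqrt{G_J\ln T}+k\ln^2T\big).$$
Theorem 1 and Lemma 5(a) prove (10).

**The loss bound.** In an entropic stage, $\zeta_t=2\mathbf x_t^\top(I-P_t)\mathbf x_t$. Thus $c_{s+1}\le68\eta(L_J+\delta_J)$. By Lemmas 3 and 5(a),
$$\mathcal R_J=O\Big(\eta L_J+\frac{D_0+\ln T}\eta\Big).$$
The grid contains a rate within a factor $2$ of $\min\{1/16,\sqrt{(D_0+\ln T)/L_J}\}$. This rate gives (2).

**Intervals starting at time 1.** The interval $[1,s]$ meets the interval of every stage in a prefix, possibly empty. As in Lemma 5(a), the whole chain lowers the value of its initial learner by at most $1$. Lemma 4 and Theorem 1 give the last assertion. ∎

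## C Proof of Theorem 3

We use the reverse Chernoff bound of Klein and Young [19]. Let $Z$ be binomial with mean $h$ and success probability at most $1/2$. If $0<\varepsilon\le1/2$ and $\varepsilon^2h\ge3$, then each of the events $Z\ge(1+\varepsilon)h$ and $Z\le(1-\varepsilon)h$ has probability at least $e^{-9\varepsilon^2h}$.

**Lemma 8.** *Throw $hd$ balls independently and uniformly into $d$ bins, where $h\ge\ln d$ is an integer. Let $1\le K<d$ and $K'=\min\{K,d-K\}$. The expected total count of the $K$ fullest bins is at least*
$$Kh+cK'\sqrt{h\ln(d/K')}.$$

*Proof.* Let $Z_i$ be the counts. Put $Y_i=Z_i-h$ if $K=K'$, and $Y_i=h-Z_i$ otherwise. Let $S_j$ be the sum of the $j$ largest $Y_i$. Since $\sum_iY_i=0$, the excess over $Kh$ equals $S_{K'}$. The sequence $S_j$ is concave, with $S_0=S_d=0$.

Suppose first that $d/K'\le e^{27}$. Concavity gives
$$S_{K'}\ge\frac{K'}d\max_jS_j=\frac{K'}{2d}\sum_i|Y_i|.$$
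We have $\mathbb EY_i^2\ge h/2$ and $\mathbb EY_i^4\le4h^2$. Hölder's inequality gives $\mathbb E|Y_i|\ge c\sqrt h$, which suffices.

Otherwise, let $\varepsilon^2=\ln(d/K')/(9h)$ and $A=\#\{i:Y_i\ge\varepsilon h\}$. The reverse Chernoff bound gives $\mathbb EA\ge K'$. Bin counts are negatively associated [20], so $\operatorname{Var}A\le\mathbb EA$. By the Paley–Zygmund inequality, $A\ge K'/2$ with probability at least $1/8$. On that event, concavity gives $S_{K'}\ge\frac12S_{\lceil K'/2\rceil}\ge\varepsilon hK'/4$. Since $S_{K'}\ge0$ always, the lemma follows. ∎

**Scales.** Put $N_0=0$, $N_1=1$ and $N_{i+1}=2N_i\lceil N_i/k\rceil$ for $i\ge1$. Let $p$ be the last index with $N_p\le n-k$. The sequence doubles while $N_i\le k$. Afterwards, $2(N_i/k)^2\le N_{i+1}/k\le4(N_i/k)^2$. Consequently,
$$\omega(N_{i+1})\le2\omega(N_i)\quad(i\ge1),\qquad\sum_{i=1}^p\omega(N_i)=O(k\sqrt{\ln n}). \tag{18}$$
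Let $a_i=\bar\sigma_{k+N_i}$ for $1\le i\le p$, and let $a_{p+1}=0$. For $y\in[a_{i+1},a_i)$, fewer than $N_{i+1}$ of the $\bar\sigma_j$ exceed $y$. Hence
$$\bar\Gamma\le2\sum_{i=1}^p\omega(N_i)(a_i-a_{i+1}). \tag{19}$$
Let $h_i=\lfloor(a_i^2-a_{i+1}^2)/2\rfloor$ if this number is at least $6\ln n$, and let $h_i=0$ otherwise. Then
$$\sqrt{h_i}\ge(a_i-a_{i+1})/\sqrt2-O(\sqrt{\ln n}). \tag{20}$$

**The sequence.** Run phases $i=p,p-1,\dots,1$. Phase $i$ begins with $k+N_i$ active coordinates and makes $h_i(k+N_i)$ independent uniform draws from them. A draw of coordinate $j$ produces $\mathbf e_j$, except that it produces $\mathbf 0$ if $j$ has already been drawn $2h_i$ times in this phase. The $k+N_{i-1}$ coordinates drawn most often in the phase remain active, with ties broken uniformly at random.

The total length is at most $\frac12\big(ka_1^2+\sum_{j>k}\bar\sigma_j^2\big)\le T$. We pad the sequence with zero vectors.

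A coordinate eliminated in phase $i$ or earlier has total mass at most $2\sum_{l\ge i}h_l\le a_i^2$. Thus, for $N_{i-1}<j\le N_i$, we have $\sigma_{k+j}\le a_i\le\bar\sigma_{k+j}$. For $j>N_p$, we have $\sigma_{k+j}=0$. Every realization therefore meets the spectral constraint.

**The regret.** The learner's expected gain in phase $i$ is at most $kh_i$. We compare it with the $k$ final survivors.

Replacing draws by $\mathbf 0$ costs this comparator at most $1$ in expectation overall. Indeed, a count $Z$ in a nonempty phase satisfies
$$\mathbb E(Z-2h_i)_+\le\mathbb E2^{Z-2h_i}\le(e/4)^{h_i}\le n^{-2},$$
and there are at most $n^2$ such counts.

Condition on the history through phase $i$. By symmetry, the final survivors form a uniform $k$-subset of the $K=k+N_{i-1}$ coordinates still active. Apply Lemma 8 with $d=k+N_i$. Their expected number of draws in phase $i$ exceeds $kh_i$ by at least
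$$c\,\frac kK\,K'\sqrt{h_i\ln(d/K')}.$$
This is at least a constant times $\omega(N_i)\sqrt{h_i}$, as the following two cases show.

- If $N_{i-1}\le k$, then $k/K\ge1/2$, $K'=N_i-N_{i-1}\ge N_i/2$, $N_i\le2k$ and $d/K'\ge1+k/N_i$.
- If $N_{i-1}>k$, then $K'=K$ and $d/K\ge\lceil N_{i-1}/k\rceil\ge2$. The expression is at least a constant times $\omega(N_{i-1})\sqrt{h_i}$, and (18) applies.

Summing over the phases and using (18)–(20) gives expected regret at least $c\bar\Gamma-O(k\ln n)$. Some realization has at least this regret. ∎

## D Proof of Theorem 4

Let $d=k+1$, $h=\lceil T^{1/8}\rceil$ and $\varepsilon^2=\ln T/(40h)$. For large $T$, $\varepsilon\le1/2$. Divide time into $\lfloor T/(dh)\rfloor$ blocks of length $dh$ and a remainder.

Under $\mathbb P_0$, the data are independent. The vector $\mathbf e_1$ has probability $(1+\varepsilon)/d$, the vector $\mathbf e_2$ has probability $(1-\varepsilon)/d$, and each other $\mathbf e_i$ with $i\le d$ has probability $1/d$. For a block $J$, let $\mathbb P_J$ exchange the first two probabilities during $J$. Then
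$$\mathrm{KL}(\mathbb P_J\|\mathbb P_0)=2h\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le5h\varepsilon^2=\tfrac18\ln T.$$

Let $y_{t,i}=1-\mathbb E[\widehat P_t]_{ii}$, with the expectation taken over the learner's randomness only. These numbers are nonnegative, and $\sum_{i\le d}y_{t,i}\ge1$. This has two consequences.

- Under $\mathbb P_0$, the conditional expected regret in round $t$ against the coordinate subspace omitting $\mathbf e_2$ is at least $2\varepsilon y_{t,1}/d$.
- Under $\mathbb P_J$, for $t\in J$, the conditional expected regret against the coordinate subspace omitting $\mathbf e_1$ is at least $\varepsilon(1-y_{t,1})/d$.

Let $A_J$ be the event that the average of $y_{t,1}$ over $J$ exceeds $1/2$.

Suppose that $\mathbb P_J(A_J)\le1/2$ for some block. The expected regret on that block is then at least $\varepsilon h/4$. Also $G_J\le h$, because $G_J$ is the smallest of $d$ counts with sum $dh$. Hence
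$$a\sqrt h+T^{1/32}\ge\tfrac14\sqrt{h\ln T/40},$$
which proves the claim for large $T$.

Otherwise, $\mathbb P_J(A_J)>1/2$ for every block. The data-processing inequality gives
$$\mathrm{KL}(\mathbb P_J\|\mathbb P_0)\ge\mathbb P_J(A_J)\ln\frac1{\mathbb P_0(A_J)}-\ln2,$$
so $\mathbb P_0(A_J)\ge\frac14T^{-1/4}$. Under $\mathbb P_0$, the expected regret on $[1,T]$ is therefore at least
$$\lfloor T/(dh)\rfloor\cdot\varepsilon h\cdot\tfrac14T^{-1/4}\ge T^{5/8}$$
for large $T$. Since $G_{[1,T]}\le T$, this forces $a\ge T^{1/8}/2$, which again proves the claim. ∎
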